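\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\AICc}{{\rm AICc}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Improving the corrected Akaike information criterion\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Gaussian linear regression with $p$ covariates, $q$ responses and unknown covariance, the corrected Akaike information criterion (AICc) is known to be an inadmissible estimator of the Kullback--Leibler discrepancy under a condition that requires $p\ge 2q+3$.
We prove that, whenever its mean squared error is finite, AICc is inadmissible in every case except $(p,q)=(0,1)$, where it is admissible.
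When $p$ grows in proportion to the sample size, an explicit correction based on Wilks' statistic removes a fixed fraction of the mean squared error near the null model, whereas the fraction removed by the existing correction tends to zero.
For a single response, we also obtain an estimator that dominates AICc and is itself admissible.
\end{abstract}

\section{Introduction}
Let $Y\in\mathbb{R}^{n\times q}$ follow the regression model
\begin{align}
Y\sim{\rm N}_{n,q}(XB,I_n,\Sigma), \label{model}
\end{align}
where the design matrix $X\in\mathbb{R}^{n\times p}$ has rank $p$, and both $B\in\mathbb{R}^{p\times q}$ and $\Sigma\succ O$ are unknown.
The value $p=0$ stands for the model with mean zero.
Write $(\hat B,\hat\Sigma)$ for the maximum likelihood estimate.
The predictive quality of the fitted model is measured by the Kullback--Leibler discrepancy
\begin{align*}
d=nq\log(2\pi)+n\log\det\hat\Sigma+n\tr(\hat\Sigma^{-1}\Sigma)+\tr(\hat\Sigma^{-1}(\hat B-B)^\top X^\top X(\hat B-B)).
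\end{align*}
The finite-sample correction of the criterion of \cite{Akaike},
\begin{align*}
\AICc=nq\log(2\pi)+n\log\det\hat\Sigma+\frac{nq(n+p)}{n-p-q-1},
\end{align*}
has the same expectation as $d$ \citep{Sugiura,Hurvich,Bedrick}.

\cite{Matsuda} evaluated AICc by its mean squared error for the random quantity $d$.
He proved that it is inadmissible when $p>2q+2+(q^2+q-2)/(n-p-q-1)$.
To our knowledge, this is the best result available.
For one response the condition is $p\ge5$, which is the threshold found by \cite{Johnstone} for estimating the quadratic loss of a normal mean with known variance; see \cite{Fourdrinier} for a survey.
Johnstone's threshold is sharp, so one might expect AICc to be admissible when there are few covariates.

We show that no such threshold exists when the covariance is unknown.
The results are as follows.
\begin{itemize}
\item AICc is admissible if and only if $p=0$ and $q=1$, at every sample size for which its mean squared error is finite (Theorem~\ref{th_main}).
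\item For all $p,q\ge1$, a whole class of corrections based on Wilks' statistic dominates AICc (Theorem~\ref{th_class}).
If $p/n\to\gamma\in(0,1)$ and $q/n\to0$, an explicit member reduces the mean squared error at $B=O$ by the limiting fraction $2\gamma/(1+3\gamma)$.
The fraction stays positive when $q$ is also proportional to $n$.
For Matsuda's estimator, it is $O(1/n)$ uniformly in the parameters (Theorem~\ref{th_size}).
\item For $q=1$ and every $p\ge1$, an explicit generalized Bayes estimator dominates AICc and is admissible among all estimators (Theorem~\ref{th_bayes}).
\end{itemize}

The mechanism is related to the improved variance estimators of \cite{Stein64} and \cite{Brewster}, which also need no condition on the dimension.
We borrow the integral expression of a risk difference from \cite{Kubokawa}, and the use of zonal polynomials in such problems from \cite{Shorrock}.
These methods do not apply directly, because $d$ contains the term in $\hat B-B$, which can be arbitrarily large when the data look compatible with $B=O$.
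The main new step is an inequality that controls this term (Lemma~\ref{lem_key}).

Section~\ref{sec:setting} fixes the notation and recalls the earlier result.
Section~\ref{sec:bound} gives a lower bound for the improvement, from which Section~\ref{sec:main} derives the domination and admissibility results.
Section~\ref{sec:size} evaluates the size of the improvement, and Section~\ref{sec:concl} lists remaining questions.
The lemmas on Wilks' statistic are proved in the Appendix.

\section{Loss estimation framework}\label{sec:setting}

\subsection{General setting}
Put
\begin{align*}
m=n-p,\qquad \nu=n-p-q-1,\qquad r=n-q-1,\qquad \kappa=2nq\left(\frac{n+p}{\nu}-\frac nr\right)=\frac{2npq(n+r)}{\nu r}.
\end{align*}
Let $Z=(X^\top X)^{1/2}\hat B$, $M=(X^\top X)^{1/2}B$ and $S=n\hat\Sigma$.
Then $Z\sim{\rm N}_{p,q}(M,I_p,\Sigma)$ and $S\sim W_q(m,\Sigma)$ are independent, and
\begin{align*}
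\AICc-d=K-L,\qquad K=\frac{nq(n+p)}{\nu},\qquad L=n\tr\left(S^{-1}\{n\Sigma+(Z-M)^\top(Z-M)\}\right).
\end{align*}
Since $d-L$ is observable, estimating $d$ is the same problem as estimating $L$.

The mean squared error $R=\E[(K-L)^2]$ of AICc does not depend on $(B,\Sigma)$.
When $\Sigma=I_q$, the diagonal entries of $S^{-1}$ are reciprocals of $\chi^2_{\nu+2}$ variables, so $R$ is finite if and only if $\nu>2$.
\emph{We therefore assume $n>p+q+3$ throughout.}
The improvement of an estimator $\hat d$ over AICc is
\begin{align*}
\Delta(\hat d)=R-\E_{B,\Sigma}[(\hat d-d)^2].
\end{align*}
Domination and admissibility always refer to mean squared error.
In particular, $\hat d$ dominates AICc if $\Delta(\hat d)$ is nonnegative for all $(B,\Sigma)$ and positive for some $(B,\Sigma)$.

For $p\ge1$, our corrections depend on the data through Wilks' statistic $\Lambda$ for testing $B=O$:
\begin{align*}
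T=S+Z^\top Z=Y^\top Y,\qquad \Lambda=\frac{\det S}{\det T},\qquad U=-\log\Lambda.
\end{align*}
We write $N=\Sigma^{-1/2}M^\top M\Sigma^{-1/2}$ for the noncentrality matrix, and $\E_0$ and $\Prob_0$ for expectation and probability under $B=O$.

\subsection{Existing result}
\begin{proposition}[\citealp{Matsuda}]\label{prop_matsuda}
If
\begin{align*}
0<c\le\bar c=\frac{4n^2}{m(qm+2)}\left(p-2q-2-\frac{q^2+q-2}{\nu}\right),
\end{align*}
then ${\rm MAICc}=\AICc-c\tr(\hat\Sigma(Z^\top Z)^{-1})$ dominates AICc.
Moreover, with $W=\Sigma^{-1/2}Z^\top Z\Sigma^{-1/2}$,
\begin{align}
\Delta({\rm MAICc})\le\frac{4c}{\nu}\Big((n+p)\E[\tr W^{-1}]+\{(m-1)(p-q-2)+2\}\E[\tr W^{-2}]\Big). \label{matsuda_bound}
\end{align}
\end{proposition}

The first statement is Theorem~4.1 of that paper.
The bound \eqref{matsuda_bound} is the exact expression for $\Delta({\rm MAICc})$ in its proof, with the nonpositive terms omitted.

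\section{A lower bound for the improvement}\label{sec:bound}
Let $\mathcal G$ be the class of functions $g:[0,\infty)\to[0,\infty)$ of the form
\begin{align*}
g(u)=\int_u^\infty e^{-rt/2}\rho_g(t)\,\dd t,
\end{align*}
where $\rho_g$ is nonnegative and nondecreasing.
Such a function is bounded and nonincreasing.
It is also Lipschitz, because $0\le-g'\le rg/2$.
For $g\in\mathcal G$, define
\begin{align}
\chi(u)=-\frac12\int_0^\infty e^{-\nu t/2}g'(u+t)\,\dd t. \label{chi}
\end{align}

\begin{proposition}\label{prop_bound}
Let $p\ge1$ and $g\in\mathcal G$. For every $(B,\Sigma)$,
\begin{align*}
\Delta(\AICc-g(U))\ge\E_{B,\Sigma}[2\kappa\chi(U)-g(U)^2],
\end{align*}
with equality when $B=O$.
\end{proposition}
\begin{proof}
The left-hand side is $\E[2g(U)(K-L)-g(U)^2]$.
Both $U$ and $L$ are unchanged by a nonsingular linear transformation of the responses, so we may take $\Sigma=I_q$.
Let $\psi(u)=\frac12\int_0^\infty e^{-\nu t/2}g(u+t)\,\dd t$.
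Then $\psi'=-\chi$ and $g=\nu\psi+2\chi$.
In particular, $\psi$ and $\chi$ are bounded and Lipschitz.
We omit the argument $U$ and put
\begin{align}
H_1=\E[\chi\tr(T^{-1}M^\top M)],\qquad H_2=\E[\chi\tr(T^{-1}M^\top Z)]. \label{H}
\end{align}
We integrate by parts three times.

First, fix $Z$ and let $A=nI_q+(Z-M)^\top(Z-M)$.
The function $\psi(U)(\det S)^{\nu/2}e^{-\tr S/2}$ vanishes on the boundary of the positive definite cone, and its derivative with respect to $S$ in the direction $A$ is integrable.
This derivative therefore integrates to zero, as in \cite{Haff}.
The derivative of $U$ in this direction is $\tr(T^{-1}A)-\tr(S^{-1}A)$, so
\begin{align}
\E[gL]/n=\E[(\nu\psi+2\chi)\tr(S^{-1}A)]=\E[\psi\tr A+2\chi\tr(T^{-1}A)]. \label{ibp1}
\end{align}

Second, the gradient of $U$ with respect to $Z$ is $2ZT^{-1}$.
Gaussian integration by parts (Stein's lemma) gives
\begin{align}
\E[\psi\|Z-M\|_{\rm F}^2]=\E[pq\psi-2\chi\tr(T^{-1}Z^\top(Z-M))]. \label{ibp2}
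\end{align}

Third, the vector field $Y\mapsto YT^{-1}$ has divergence $(n-q-1)\tr T^{-1}=r\tr T^{-1}$.
The derivative of $U$ along it is zero, because $U$ depends only on the column space of $Y$.
Since $(XB)^\top Y=M^\top Z$, Stein's lemma applied to $\chi YT^{-1}$ gives
\begin{align}
r\E[\chi\tr T^{-1}]=q\E[\chi]-H_2. \label{ibp3}
\end{align}
The lemma applies because $\chi YT^{-1}$ is locally Lipschitz outside $\{\det S=0\}$, a set of codimension $m-q+1\ge2$, and its partial derivatives are bounded by a multiple of $\tr S^{-1}$.

Inserting \eqref{ibp2} and \eqref{ibp3} into \eqref{ibp1}, we get
\begin{align*}
\E[gL]/n=q(n+p)\E[\psi]+\frac{2nq}{r}\E[\chi]+2H_1-\frac{2(n+r)}{r}H_2.
\end{align*}
Also, $\E[gK]/n=q(n+p)\E[\psi+2\chi/\nu]$. Hence
\begin{align}
\E[g(K-L)]=\kappa\E[\chi]+\frac{2n}{r}\{(n+r)H_2-rH_1\}. \label{identity}
\end{align}
The last term is zero when $M=O$.
In general it is nonnegative by Lemma~\ref{lem_key}, since $e^{ru/2}\chi(u)=\frac12\int_0^\infty e^{-(\nu+r)t/2}\rho_g(u+t)\,\dd t$ is nondecreasing.
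\end{proof}

\section{Inadmissibility of the corrected AIC}\label{sec:main}

\subsection{Complete classification}
Proposition~\ref{prop_bound} settles the case $p\ge1$ at once.
Without covariates, the determinant of the sample correlation matrix takes the place of Wilks' statistic.

\begin{theorem}\label{th_main}
In the model \eqref{model} with $n>p+q+3$, AICc is an admissible estimator of $d$ if and only if $p=0$ and $q=1$.
In the other cases, the following estimators have strictly smaller mean squared error than AICc at every parameter value.
\begin{enumerate}
\item[{\rm(i)}] For $p\ge1$ and $q\ge1$:
\begin{align*}
\AICc-c\Lambda^a,\qquad 0<a\le\frac r2,\quad 0<c\le\frac{2a\kappa}{\nu+2a}.
\end{align*}
\item[{\rm(ii)}] For $p=0$ and $q\ge2$:
\begin{align*}
\AICc-c\left(\frac{\det S}{\prod_jS_{jj}}\right)^{1/4},\qquad 0<c\le\frac{2n^2q(q-1)}{r(2r+1)(2r+q-1)}.
\end{align*}
\end{enumerate}
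\end{theorem}
\begin{proof}
(i) The function $g(u)=ce^{-au}$ belongs to $\mathcal G$ and has $\chi=ag/(\nu+2a)$.
As $0<\Lambda<1$ almost surely, Proposition~\ref{prop_bound} yields
\begin{align*}
\Delta(\AICc-c\Lambda^a)\ge c\,\E\left[\Lambda^a\left(\frac{2a\kappa}{\nu+2a}-c\Lambda^a\right)\right]>0.
\end{align*}

(ii) Here $S=Y^\top Y$, $L=n^2\tr(S^{-1}\Sigma)$ and $K=n^2q/r$.
Let $\phi=(\det S/\prod_jS_{jj})^{1/4}$, $b_j=\Sigma_{jj}/S_{jj}$ and $b=\sum_jb_j$.
The derivative of $\phi(\det S)^{r/2}e^{-\tr(\Sigma^{-1}S)/2}$ in the direction $\Sigma$ integrates to zero, so
\begin{align}
(2r+1)\E[\phi\tr(S^{-1}\Sigma)]=2q\E[\phi]+\E[\phi b]. \label{zero1}
\end{align}
Next, apply Stein's lemma $\E[Y_{ij}f]=\sum_k\Sigma_{jk}\E[\partial f/\partial Y_{ik}]$ to $f=\phi Y_{ij}/S_{jj}$, which is justified as for \eqref{ibp3}.
Using $\partial\log\phi/\partial Y_{ik}=\{(YS^{-1})_{ik}-Y_{ik}/S_{kk}\}/2$ and summing over $i$, we find
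\begin{align*}
\E[\phi]=\E\bigg[\phi\bigg((n-2)b_j-\frac12\sum_{k\ne j}\frac{\Sigma_{jk}S_{jk}}{S_{jj}S_{kk}}\bigg)\bigg].
\end{align*}
The $k$-th term of the inner sum is at most $(b_jb_k)^{1/2}\le(b_j+b_k)/2$.
Summation over $j$ therefore gives
\begin{align}
q\E[\phi]\ge\left(n-2-\frac{q-1}2\right)\E[\phi b]=\frac{2r+q-1}{2}\E[\phi b]. \label{zero2}
\end{align}
By \eqref{zero1} and \eqref{zero2}, $\E[\phi(K-L)]\ge c_0\E[\phi]$, where
\begin{align*}
c_0=n^2q\left(\frac1r-\frac{2(2r+q)}{(2r+1)(2r+q-1)}\right)=\frac{n^2q(q-1)}{r(2r+1)(2r+q-1)}.
\end{align*}
Since $0<\phi<1$ almost surely, $\Delta(\AICc-c\phi)\ge c\,\E[\phi(2c_0-c\phi)]>0$ for $0<c\le2c_0$.

Finally, let $p=0$, $q=1$ and $\Sigma=\sigma^2$.
By sufficiency and convexity, it is enough to consider estimators $\delta(S)$ of $L=n^2\sigma^2/S$.
Absorbing the factor $S^{-2}$ into the density, we have
\begin{align*}
\E[(\delta(S)-L)^2]=\frac{n^4}{(n-2)(n-4)\sigma^4}\E\left[\left(\frac{S'\delta(S')}{n^2}-\sigma^2\right)^2\right],\qquad S'\sim\sigma^2\chi^2_{n-4}.
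\end{align*}
The choice $\delta=K$ corresponds to $S'/(n-2)$.
This is the best scale equivariant estimator of $\sigma^2$ from $S'$, which is admissible under squared error \citep{Karlin}.
\end{proof}

\subsection{A class of improved estimators}
In the proof of Theorem~\ref{th_main}(i), the function $2\kappa\chi-g^2$ is nonnegative everywhere.
Much larger corrections become possible if we require only its expectation to be nonnegative.
For $p\ge1$ and $u>0$, let
\begin{align*}
F(u)=\Prob_0(U\le u),\qquad J(u)=\E_0[e^{-\nu(u-U)/2}1\{U\le u\}],\qquad g_*(u)=\frac{\kappa J(u)}{2F(u)}.
\end{align*}
The function $g_*$ plays the role of the boundary estimator of \cite{Brewster}.

\begin{theorem}\label{th_class}
Let $p\ge1$, and let $g\in\mathcal G$ be a nonzero function with $g\le g_*$.
Then $\AICc-g(U)$ dominates AICc, and the improvement is strict whenever $B\ne O$.
\end{theorem}
\begin{proof}
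For $x\ge0$, put $D(x)=\E_0[2\kappa\chi(U+x)-g(U+x)^2]$.
By \eqref{chi}, the identity $g(u)^2=-2\int_u^\infty gg'$ and Fubini's theorem,
\begin{align*}
D(x)=2\int_0^\infty\{-g'(u+x)\}\{g_*(u)-g(u+x)\}F(u)\,\dd u.
\end{align*}
This is nonnegative because $g(u+x)\le g(u)\le g_*(u)$.
It is positive for $x>0$, because $g'<0$ on a half-line.
By Lemma~\ref{lem_shift}, $U$ is distributed as its null version plus an independent variable $V\ge0$, and $\Prob(V>0)>0$ if $B\ne O$.
Proposition~\ref{prop_bound} gives $\Delta(\AICc-g(U))\ge\E[D(V)]$, and the claim follows.
\end{proof}

We now give a member of this class in closed form.
Let $m_j=(m-j+1)/2$ and $n_j=(n-j+1)/2$, and let $\Psi$ be the digamma function.
By \eqref{null} in the Appendix, the null mean and variance of $U$ are
\begin{align*}
\mu=\sum_{j=1}^q\{\Psi(n_j)-\Psi(m_j)\},\qquad v=\sum_{j=1}^q\{\Psi'(m_j)-\Psi'(n_j)\}.
\end{align*}
With $\tau=\nu^2v/4$, define the ``lambda-adjusted AICc'' by
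\begin{align}
{\rm LAICc}=\AICc-\frac\kappa2\,\varphi\left(\frac{\nu(\mu-U)}2\right),\qquad
\varphi(t)=\begin{cases}t/(\tau+t)&(t\ge1),\\ e^{t-1}/(\tau+1)&(t<1).\end{cases} \label{LAICc}
\end{align}

\begin{corollary}\label{cor_L}
For all $p\ge1$ and $q\ge1$, LAICc dominates AICc.
\end{corollary}
\begin{proof}
Write $t=\nu(\mu-u)/2$ and $g(u)=\kappa\varphi(t)/2$.
The function $e^{-t}\varphi'(t)$ is constant for $t<1$, jumps downwards at $t=1$ and decreases afterwards.
Since $r>\nu$, it follows that $-e^{ru/2}g'(u)$ is nondecreasing, so $g\in\mathcal G$.

It remains to show that $J(u)/F(u)\ge\varphi(t)$.
For $t\ge1$, this is Lemma~\ref{lem_null}(ii).
For $t<1$, note that $e^{\nu u/2}J(u)/F(u)=\E_0[e^{\nu U/2}\mid U\le u]$ is nondecreasing in $u$ and at least one.
If $u_1=\mu-2/\nu$ is positive, comparison with $u_1$ gives $J(u)/F(u)\ge e^{t-1}/(\tau+1)$.
If $u_1\le0$, then $J(u)/F(u)\ge e^{-\nu u/2}\ge e^{t-1}$.
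\end{proof}

\subsection{An admissible improvement for a single response}
Let $q=1$, $p\ge1$ and $\Sigma=\sigma^2$, so that $r=n-2$ and $\nu=n-p-2$.
Put $\alpha=(n+p)/\nu>1$ and $w=\|X\hat B\|^2/\|Y-X\hat B\|^2=e^U-1$.
Define the ``Bayes AICc'' by
\begin{align*}
{\rm BAICc}=\AICc-\frac{2n}{r}\,\frac{(1+w)^{-r/2}}{\displaystyle\int_0^1(\alpha+\lambda)^{-1}\lambda^{p/2-1}(1+\lambda w)^{-n/2}\,\dd\lambda}.
\end{align*}
We shall see that it is the generalized Bayes estimator for the prior $\Pi$ given by
\begin{align}
M\mid\lambda,\sigma^2\sim{\rm N}_p\left(0,\frac{1-\lambda}{\lambda}\sigma^2I_p\right),\qquad
\Pi(\dd\lambda,\dd\sigma^2)=\frac1{\alpha+\lambda}\frac{\dd\lambda}{\lambda}\frac{\dd\sigma^2}{\sigma^2},\quad0<\lambda<1. \label{prior}
\end{align}
Apart from the factor $(\alpha+\lambda)^{-1}$, this is the prior of \cite{Brewster}.
For admissibility we use the method of \cite{Blyth}, with squared cutoff functions as in \cite{BrownHwang}.

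\begin{theorem}\label{th_bayes}
For $q=1$ and every $p\ge1$, BAICc dominates AICc and is admissible among all estimators of $d$.
\end{theorem}
\begin{proof}
\emph{Domination.}
We have ${\rm BAICc}=\AICc-g(U)$ with
\begin{align*}
g(u)=\frac{2ne^{-ru/2}}{rI(u)},\qquad I(u)=\int_0^1\frac{\lambda^{p/2-1}(1-\lambda+\lambda e^u)^{-n/2}}{\alpha+\lambda}\,\dd\lambda.
\end{align*}
The function $I$ is decreasing.
The substitution $t=\lambda e^u/(1-\lambda+\lambda e^u)$ gives
\begin{align}
I(u)=e^{-pu/2}\int_0^1\frac{t^{p/2-1}(1-t+te^{-u})^{m/2}}{\alpha(1-t)+(1+\alpha)te^{-u}}\,\dd t. \label{I}
\end{align}
Hence $g(u)=O(e^{-\nu u/2})$ as $u\to\infty$.
With $x=te^{-u}/(1-t)$ and $b=1+1/\alpha\in(1,2)$, the second derivative in $u$ of the logarithm of the integrand in \eqref{I} is
\begin{align*}
\frac m2\frac{x}{(1+x)^2}-\frac{bx}{(1+bx)^2},
\end{align*}
which is nonnegative since $m\ge5$.
Thus $I$ is log-convex.
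At $u=0$, $-(\log I)'$ is $n/2$ times the mean of the density proportional to $\lambda^{p/2-1}/(\alpha+\lambda)$ on $(0,1)$.
This mean is at most $p/(p+2)<r/n$.
Therefore
\begin{align*}
-e^{ru/2}g'(u)=\frac{2n}{rI(u)}\left\{\frac r2+(\log I)'(u)\right\}
\end{align*}
is a product of positive nondecreasing functions, and $g\in\mathcal G$.

The null density of $e^U-1$ is proportional to $x^{p/2-1}(1+x)^{-n/2}$, and
\begin{align*}
\int_0^wx^{p/2-1}(1+x)^{-(n-\nu)/2}\,\dd x=\frac2p\left(\frac{w}{1+w}\right)^{p/2}
\end{align*}
because $n-\nu=p+2$.
Together with $\kappa/p=2n(1+\alpha)/r$, this gives
\begin{align*}
g_*(u)=\frac{2n(1+\alpha)e^{-ru/2}}{r\int_0^1\lambda^{p/2-1}(1-\lambda+\lambda e^u)^{-n/2}\,\dd\lambda}>g(u).
\end{align*}
So Theorem~\ref{th_class} applies.

\emph{Posterior mean.}
Write $\E_*$ for posterior expectation under \eqref{prior}, and let $A_1=S/\sigma^2$ and $A_2=\lambda\|Z\|^2/\sigma^2$.
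Given $(Y,\lambda,\sigma^2)$, we have $M\sim{\rm N}_p((1-\lambda)Z,(1-\lambda)\sigma^2I_p)$.
Thus
\begin{align*}
\ell:=\E_*[L\mid\lambda,\sigma^2]=\frac{n\{n+p(1-\lambda)+\lambda A_2\}}{A_1}\le\bar\ell:=\frac{n(n+p+A_2)}{A_1}.
\end{align*}
Under the posterior, $A_1+A_2\sim\chi^2_n$ is independent of $\lambda$, and the density of $\lambda$ is proportional to $(\alpha+\lambda)^{-1}\lambda^{p/2-1}(1+\lambda w)^{-n/2}$.
Since $A_2/A_1=\lambda w$ and $K=n\alpha$,
\begin{align*}
K-\E_*[L\mid\lambda]=n\left\{\alpha-\frac{(n+p-p\lambda)(1+\lambda w)}r-\lambda^2w\right\}=\frac nr(\alpha+\lambda)(p-\nu\lambda w).
\end{align*}
Now $(p-\nu\lambda w)\lambda^{p/2-1}(1+\lambda w)^{-n/2}$ is the derivative in $\lambda$ of $2\lambda^{p/2}(1+\lambda w)^{-r/2}$.
It follows that $\delta:=\E_*[L]=K-g(U)$, which is the estimator of $L$ corresponding to BAICc.

\emph{Admissibility.}
Given $(\lambda,\sigma^2)$ alone, $A_1\sim\chi^2_m$ and $A_2\sim\chi^2_p$ are independent.
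Let $C$ be the second moment of $\bar\ell$ under this law, which is finite since $m\ge5$.
The posterior density of $x=A_2/A_1$ is proportional to its density under this law times the nonincreasing function $(\alpha+x/w)^{-1}1\{x<w\}$.
In both laws $A_1+A_2\sim\chi_n^2$ is independent of $x$, and $\bar\ell=n\{(n+p)(1+x)/(A_1+A_2)+x\}$ increases in $x$.
Hence $\E_*[\bar\ell^{\,2}]\le C$ for almost every $Y$.

Let $\xi=(\log\sigma^2,\log(\sigma^2/\lambda))$.
Its prior density on $\mathbb R^2$ is at most one.
The observable vector $(\log S,\log\|Z\|^2)$ equals $\xi+\varepsilon$, where $\varepsilon=(\log A_1,\log A_2)$.
For $j\ge2$, take
\begin{align*}
h(\xi)=\min\left\{1,\left(1-\frac{\log\|\xi\|}{\log j}\right)_+\right\},\qquad\int_{\mathbb R^2}\|\nabla h\|^2\,\dd\xi=\frac{2\pi}{\log j}.
\end{align*}
The prior $h^2\Pi$ is finite, with Bayes estimator $\delta_j=\E_*[h^2\ell]/\E_*[h^2]$.
The excess Bayes risk $e_j$ of $\delta$ under $h^2\Pi$ is the integral of $(\delta_j-\delta)^2\E_*[h^2]$ with respect to the marginal measure of $Y$ under $\Pi$.

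Put $\bar h=\E_*[h]$ and $\tilde h=h(\xi)-h(\xi+\varepsilon)$, so that $h-\bar h=\tilde h-\E_*[\tilde h]$.
We have $(\delta_j-\delta)\E_*[h^2]=\E_*[(\ell-\delta)(h-\bar h)(h+\bar h)]$.
By the Cauchy--Schwarz inequality and the bounds $(\ell-\delta)^2\le\bar\ell^{\,2}+C$ and $\E_*[(\ell-\delta)^2]\le C$,
\begin{align*}
(\delta_j-\delta)^2\E_*[h^2]\le4\E_*[(\ell-\delta)^2(h-\bar h)^2]\le8\E_*[(\bar\ell^{\,2}+2C)\tilde h^2].
\end{align*}
Integrating and using $\int\{h(\xi)-h(\xi+\varepsilon)\}^2\dd\xi\le\|\varepsilon\|^2\int\|\nabla h\|^2\dd\xi$, we obtain
\begin{align*}
e_j\le\frac{16\pi}{\log j}\E[(\bar\ell^{\,2}+2C)\|\varepsilon\|^2]\to0.
\end{align*}
The last expectation is over the independent chi-squared variables $A_1$ and $A_2$, and it is finite because $m\ge5$.

Suppose that the mean squared error of $\delta'$ nowhere exceeds that of $\delta$.
Then $(\delta+\delta')/2$ improves on $\delta$ by at least $\E_{B,\sigma^2}[(\delta-\delta')^2]/4$.
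Hence $\int_{\|\xi\|\le1}\E_{B,\sigma^2}[(\delta-\delta')^2]\,\dd\Pi\le4e_j$ for every $j$.
This forces $\delta'=\delta$ almost everywhere.
\end{proof}

\section{Size of the improvement}\label{sec:size}
AICc differs most from AIC when the number of parameters is comparable to the sample size.
In that regime, the improvements of LAICc and MAICc are of different orders.

\begin{theorem}\label{th_size}
Let $n\to\infty$ with $p/n\to\gamma_1>0$ and $q/n\to\gamma_2\ge0$, where $\gamma_1+\gamma_2<1$.
Put
\begin{align*}
\eta=\frac{\gamma_1\gamma_2}{(1-\gamma_1)(1-\gamma_2)},\qquad
\theta=\frac{\gamma_1(2-\gamma_2)^2}{2(1-\gamma_2)(1+3\gamma_1-\gamma_1\gamma_2)}\cdot\frac{\eta}{-\log(1-\eta)}>0,
\end{align*}
where the last factor is read as one if $\eta=0$.
\begin{enumerate}
\item[{\rm(i)}] At $B=O$, $\Delta({\rm LAICc})/R\to\theta$.
Along any sequence of parameters with $\tr N=o(\sqrt{nq})$, $\liminf\Delta({\rm LAICc})/R\ge\theta$.
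\item[{\rm(ii)}] Whenever $\bar c>0$, $\Delta({\rm MAICc})/R=O(1/n)$ uniformly in $B$, $\Sigma$ and $c\in(0,\bar c]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Sigma=I_q$.
Given $S$, the variable $L$ has mean $n(n+p)\tr S^{-1}$ and variance $2n^2p\tr S^{-2}$.
The inverse Wishart moments \citep[Theorems 3.3.16 and 3.3.17]{Gupta} give
\begin{align*}
\E[\tr S^{-2}]=\frac{q(m-1)}{(\nu+1)\nu(\nu-2)},\qquad{\rm Var}[\tr S^{-1}]=\frac2\nu\E[\tr S^{-2}].
\end{align*}
Therefore
\begin{align}
R=\frac{2n^2q(m-1)\{(n+p)^2+p\nu\}}{(\nu+1)\nu^2(\nu-2)}\asymp nq. \label{R}
\end{align}

(i) From $-\Psi''(x)\sim x^{-2}$ as $x\to\infty$,
\begin{align}
v\sim\sum_{j=1}^q\left(\frac1{m_j}-\frac1{n_j}\right)\sim\frac{2pq}{mr}\cdot\frac{-\log(1-\eta)}{\eta}. \label{v}
\end{align}
Thus $v\asymp q/n$ and $\tau\asymp nq\to\infty$.
Write $U=U_0+V$ as in Lemma~\ref{lem_shift}, and put $s_0=(\mu-U_0)/\sqrt v$ and $s=(\mu-U)/\sqrt v$.
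By Lemma~\ref{lem_null}(i), the $j$-th cumulant of $s_0$ is $O((pq)^{1-j/2})$ for each $j\ge3$.
So $s_0$ converges to ${\rm N}(0,1)$ in distribution and in all moments.
Also, $\E[V]\le\tr N/(n-q+1)=o(\sqrt v)$.
Hence $s$ converges in distribution to ${\rm N}(0,1)$, and $s_+^2$ is uniformly integrable because $s\le s_0$.

Let $\varphi_n(x)=\sqrt\tau\varphi(\sqrt\tau x)$.
For the estimator \eqref{LAICc}, Proposition~\ref{prop_bound} reads
\begin{align*}
\Delta({\rm LAICc})\ge\frac{\kappa^2}{4\tau}\E\left[2\int_0^\infty e^{-y}\varphi_n'\left(s-\frac y{\sqrt\tau}\right)\dd y-\varphi_n(s)^2\right],
\end{align*}
with equality at $B=O$.
We have $0\le\varphi_n(x)\le x_++1$ and $0\le\varphi_n'\le1$.
Moreover, $\varphi_n(x)\to x_+$ and $\varphi_n'(x)\to1\{x>0\}$ locally uniformly on $x\ne0$.
The expectation therefore tends to $2\cdot\frac12-\frac12=\frac12$.
Finally, by \eqref{R} and \eqref{v},
\begin{align*}
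\frac{\kappa^2}{8\tau R}=\frac{\kappa^2}{2\nu^2vR}\sim\frac{p(n+r)^2}{2r\{(n+p)^2+p\nu\}}\cdot\frac\eta{-\log(1-\eta)}\to\theta.
\end{align*}

(ii) If $\bar c>0$, then $p>2q+2$, so $p-q\asymp n$ and $\bar c=O(n/q)$.
Given the columns of $Z$ other than the $j$-th, $1/(W^{-1})_{jj}$ is noncentral chi-squared with $p-q+1$ degrees of freedom.
It is thus stochastically larger than $\chi^2_{p-q+1}$.
Consequently,
\begin{align*}
\E[\tr W^{-1}]\le\frac q{p-q-1},\qquad\E[\tr W^{-2}]\le\E[(\tr W^{-1})^2]\le\frac{q^2}{(p-q-1)(p-q-3)}.
\end{align*}
Now \eqref{matsuda_bound} gives $\Delta({\rm MAICc})=O(q)$, and \eqref{R} completes the proof.
\end{proof}

For $\gamma_2=0$, the limit is $\theta=2\gamma_1/(1+3\gamma_1)$.
For example, the limiting reduction of mean squared error at $B=O$ is $25\%$ when $p/n\to1/5$ and $40\%$ when $p/n\to1/2$.

We do not claim that LAICc dominates MAICc.
The latter is designed to keep some improvement when $B$ is large but of low rank, and Wilks' statistic is then close to zero.
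By convexity, the average of the two estimators retains at least half of the improvement of each at every parameter value.

\section{Conclusion}\label{sec:concl}
We determined exactly when AICc is an admissible estimator of the Kullback--Leibler discrepancy: only for one response and no covariates.
In high dimensions it can be improved by a fixed proportion of its mean squared error, and for one response it can be replaced by an explicit admissible estimator.
An explicit admissible improvement for $q\ge2$ remains to be found, and we do not know the largest limiting fraction that an estimator dominating AICc can attain at $B=O$.
Our results concern a correctly specified model.
The effect of these corrections on variable selection is a separate question that we have not studied.

\appendix

\section{An expectation inequality}
We use the following result of \cite{DasGupta}.
Let $Z\sim{\rm N}_{p,q}(M',I_p,G)$ and $S\sim W_q(m',G)$ be independent, with $m'\ge q$.
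Then the law of $U=\log\{\det(S+Z^\top Z)/\det S\}$ depends on $(M',G)$ only through the eigenvalues of $M'G^{-1}M'^\top$, and it is stochastically nondecreasing in each of them.
In particular, it is stochastically nondecreasing in $M'G^{-1}M'^\top$ with respect to the positive semidefinite order.

\begin{lemma}\label{lem_key}
Let $p\ge1$ and $\Sigma=I_q$.
Suppose that $\chi$ is bounded and nonnegative, and that $\rho(u)=e^{ru/2}\chi(u)$ is nondecreasing.
Then the quantities in \eqref{H} satisfy $rH_1\le(n+r)H_2$.
\end{lemma}
\begin{proof}
By truncation of $\rho$ and dominated convergence, we may assume that $\rho$ is bounded.
For $\Xi\in\mathbb R^{r\times q}$, put
\begin{align*}
\Omega=\Xi^\top\Xi,\qquad G=(I_q+\Omega)^{-1},\qquad\omega(\Xi)=(\det G)^{(n+r)/2}.
\end{align*}
The Gaussian integral $\int\Omega e^{-\tr(\Omega T)/2}\dd\Xi=r(2\pi)^{rq/2}(\det T)^{-r/2}T^{-1}$ shows that
\begin{align}
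\chi(U)T^{-1}=\frac{\rho(U)(\det S)^{r/2}}{r(2\pi)^{rq/2}}\int\Omega e^{-\tr(\Omega T)/2}\,\dd\Xi. \label{gauss}
\end{align}
Let $Q_G$ denote expectation when $Z\sim{\rm N}_{p,q}(MG,I_p,G)$ and $S\sim W_q(m+r,G)$ are independent.
Multiply the original density of $(Z,S)$ by $(\det S)^{r/2}e^{-\tr(\Omega T)/2}$ and complete the square.
Up to a constant free of $\Xi$, the result is $\omega(\Xi)e^{\tr(MGM^\top)/2}$ times the density under $Q_G$.
Hence, for some $C_1>0$,
\begin{align}
H_1&=C_1\int\tr(N\Omega)f(G)\,\omega\,\dd\Xi,\qquad f(G)=e^{\tr(MGM^\top)/2}Q_G[\rho(U)], \label{H1}\\
H_2&=C_1\int e^{\tr(MGM^\top)/2}Q_G[\rho(U)\tr(\Omega M^\top Z)]\,\omega\,\dd\Xi, \nonumber
\end{align}
where $N=M^\top M$.
Fubini's theorem applies because $\E[(1+\|Z\|_{\rm F})\tr T^{-1}]<\infty$.
Taking the trace in \eqref{gauss} with $M=O$ and $\rho=1$ also shows that $\int\omega\tr\Omega\,\dd\Xi<\infty$.

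To bound $H_2$, replace the mean $MG$ under $Q_G$ by $M(I_q+t\Omega)G$ with $t\ge0$.
Since $\Omega$ and $G$ commute, the noncentrality matrix $M(I_q+t\Omega)^2GM^\top$ is nondecreasing in $t$.
So is the expectation of $\rho(U)$.
Differentiation at $t=0$ gives $Q_G[\rho(U)\tr(\Omega M^\top(Z-MG))]\ge0$.
As $G\Omega=I_q-G$, we obtain
\begin{align}
H_2\ge C_1\int\tr(N(I_q-G))f(G)\,\omega\,\dd\Xi. \label{H2}
\end{align}

We compare \eqref{H1} and \eqref{H2} by means of the vector field $\mathcal V(\Xi)=\Xi N\Xi^\top\Xi$.
Its three factors involving $\Xi$ contribute $r\tr(N\Omega)$, $\tr(N\Omega)$ and $q\tr(N\Omega)$ to the divergence, so ${\rm div}\,\mathcal V=n\tr(N\Omega)$.
The derivative of $\Omega$ along $\mathcal V$ is $2\Omega N\Omega\succeq O$.
Using $\Omega G\Omega=\Omega-(I_q-G)$, we find
\begin{align*}
{\rm div}(\omega\mathcal V)&=\omega\{n\tr(N\Omega)-(n+r)\tr(N\Omega G\Omega)\}\\
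&=\omega\{(n+r)\tr(N(I_q-G))-r\tr(N\Omega)\}.
\end{align*}
Therefore
\begin{align}
(n+r)H_2-rH_1\ge C_1\int f(G)\,{\rm div}(\omega\mathcal V)\,\dd\Xi. \label{div}
\end{align}

The function $f(G)$ is bounded, nonnegative and smooth in $\Xi$.
It is nondecreasing in $G$, because the noncentrality matrix under $Q_G$ is $MGM^\top$.
Hence it is nonincreasing along $\mathcal V$.
Let $\zeta$ be a smooth nonincreasing function equal to one on $[0,1]$ and zero on $[2,\infty)$.
Then $f_j=f(G)\zeta(\tr\Omega/j)$ has compact support and is also nonincreasing along $\mathcal V$, so
\begin{align*}
\int f_j\,{\rm div}(\omega\mathcal V)\,\dd\Xi=-\int\omega\,\langle\mathcal V,\nabla f_j\rangle\,\dd\Xi\ge0.
\end{align*}
Since $|{\rm div}(\omega\mathcal V)|$ is at most a constant times $\omega\tr\Omega$, we may let $j\to\infty$.
Thus the right-hand side of \eqref{div} is nonnegative.
\end{proof}

\section{Distribution of Wilks' statistic}
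Let $p\ge1$.
For $a\ge0$, the moments of $\Lambda$ are
\begin{align}
\E_0[\Lambda^a]&=\prod_{j=1}^q\frac{\Gamma(m_j+a)\Gamma(n_j)}{\Gamma(m_j)\Gamma(n_j+a)}, \label{null}\\
\E_{B,\Sigma}[\Lambda^a]&=\E_0[\Lambda^a]\,e^{-\tr N/2}\,{}_1F_1\left(\frac n2;\frac n2+a;\frac N2\right). \label{nonnull}
\end{align}
This is the formula of \cite{Constantine} combined with Kummer's relation; see \citet[Sections 7.4 and 10.5]{Muirhead}.
The next lemma restates it as a mixture, in the spirit of \cite{Shorrock} and \cite{Walster}.

\begin{lemma}\label{lem_shift}
Under $(B,\Sigma)$, $U$ has the law of $U_0+V$, where $U_0$ has the null law of $U$ and $V\ge0$ is independent of $U_0$.
Moreover, $\Prob(V>0)=1-e^{-\tr N/2}$ and $\E[V]\le\tr N/(n-q+1)$.
\end{lemma}
\begin{proof}
In terms of the zonal polynomials $C_{\bf k}$, indexed by partitions ${\bf k}=(k_1,\dots,k_q)$, the factor multiplying $\E_0[\Lambda^a]$ in \eqref{nonnull} is
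\begin{align*}
\sum_{\bf k}\frac{e^{-\tr N/2}C_{\bf k}(N/2)}{|{\bf k}|!}\prod_{j=1}^q\prod_{i=0}^{k_j-1}\frac{n_j+i}{n_j+i+a}.
\end{align*}
We have $C_{\bf k}(N/2)\ge0$ and $\sum_{|{\bf k}|=l}C_{\bf k}(N/2)=(\tr N/2)^l$.
So the weights form a probability distribution under which $|{\bf k}|$ is Poisson with mean $\tr N/2$.
The double product is the Laplace transform of a sum of $|{\bf k}|$ independent exponential variables with rates at least $n_q=(n-q+1)/2$.
Take $V$ to be this sum.
\end{proof}

\begin{lemma}\label{lem_null}
Under $B=O$, the following statements hold.
\begin{enumerate}
\item[{\rm(i)}] The $j$-th cumulant of $U$ lies between $0$ and $(j-1)!\,(pq/2)(2/\nu)^j$.
\item[{\rm(ii)}] If $0<u\le\mu$ and $t=\nu(\mu-u)/2$, then $J(u)/F(u)\ge t/(\tau+t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{null} and Gauss's integral for the digamma function,
\begin{align}
-\frac{\dd}{\dd a}\log\E_0[e^{-aU}]=\int_0^\infty e^{-ax}k(x)\,\dd x,\qquad k(x)=\sum_{j=1}^q\frac{e^{-m_jx}-e^{-n_jx}}{1-e^{-x}}. \label{levy}
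\end{align}
With $y=e^{-x/2}$, we have
\begin{align*}
e^{\nu x/2}k(x)=\frac{y^2}{1+y}\sum_{i=0}^{p-1}y^i\sum_{j=0}^{q-1}y^j,
\end{align*}
which decreases in $x$ from $pq/2$ to zero.
The $j$-th cumulant is $\int_0^\infty x^{j-1}k(x)\,\dd x$, and (i) follows.

For (ii), let $\bar k(x)=\int_x^\infty k$, so that $\bar k(0)=\mu$ and $\int_0^\infty\bar k=v$.
By uniqueness of Laplace transforms, \eqref{levy} implies $\E_0[U1\{U\le u\}]=\int_0^\infty F(u-x)k(x)\,\dd x$.
Hence, for every real $u$,
\begin{align}
\E_0[(\mu-U)1\{U\le u\}]=\E_0[\bar k(u-U)1\{U\le u\}]. \label{kernel}
\end{align}
The function
\begin{align*}
\bar P(x)=\frac{e^{\nu x/2}\bar k(x)}\mu=\frac1\mu\int_0^\infty e^{-\nu z/2}\{e^{\nu(x+z)/2}k(x+z)\}\,\dd z
\end{align*}
decreases from one to zero, so it is the survival function of a distribution $P$ on $(0,\infty)$.
The renewal measure $\mathcal R=\sum_{j\ge0}P^{*j}$ satisfies $\int_{[0,x]}\bar P(x-z)\mathcal R(\dd z)=1$.
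Thus the measure $\mathcal R'(\dd z)=\mu^{-1}e^{-\nu z/2}\mathcal R(\dd z)$ satisfies
\begin{align}
\int_{[0,x]}\bar k(x-z)\,\mathcal R'(\dd z)=e^{-\nu x/2},\qquad x\ge0. \label{renewal}
\end{align}
Integration over $x$ shows that $\mathcal R'$ has total mass $2/(\nu v)$.

Let $V'$ be independent of $U$ with law $(\nu v/2)\mathcal R'$.
By \eqref{renewal}, adding to $V'$ an independent variable with density $\bar k/v$ gives an exponential variable with rate $\nu/2$.
So $V'$ is stochastically smaller than that exponential variable, and $\Prob_0(U+V'\le u)\ge F(u)-J(u)$.
Convolving \eqref{kernel} with $\mathcal R'$ and using \eqref{renewal}, we get for $0<u\le\mu$
\begin{align*}
J(u)=\frac2{\nu v}\E_0[(\mu-U)1\{U+V'\le u\}]\ge\frac{2(\mu-u)}{\nu v}\{F(u)-J(u)\}=\frac t\tau\{F(u)-J(u)\}.
\end{align*}
Rearranging proves (ii).
\end{proof}

\end{document}
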